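# A variance floor for random walk Metropolis driven by jittered quasi-Monte Carlo inputs

Claude

*Autonomous unpublished manuscript*

**We bound the improvement that completely uniformly distributed inputs can bring to high-dimensional random walk Metropolis. The inputs are arbitrary, except that their digits beyond some fixed place, however distant, are independent and random. The target is a product of identical smooth, strongly log-concave factors, the integrand depends on one coordinate, and the step size in dimension $D$ is $\ell/\sqrt D$. The run length tends to infinity first, and then the dimension does. At the usual acceptance rate 0.234, the mean squared error can fall by a factor of at most ≈2.17. No fixed $\ell$ improves on optimally tuned Monte Carlo by a factor above ≈9.48. Both constants are best possible. For a Gaussian mean the first is attained, and the second is approached as the acceptance rate tends to one.**

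completely uniformly distributed | common random numbers | lower bound | optimal scaling | randomized quasi-Monte Carlo

A Markov chain Monte Carlo program reads a stream of uniform numbers. Owen and Tribble (1) replaced that stream by a quasi-Monte Carlo (QMC) sequence. They proved consistency on finite state spaces when the sequence is completely uniformly distributed (CUD). Their experiments gave gains of up to ≈210 for a Gibbs sampler but only 2.65 for random walk Metropolis (RWM). They suggested the discontinuity at the acceptance threshold as a possible cause, and their theory left open how large the gain can be.

Here we find the largest possible gain for RWM on high-dimensional, smooth, strongly log-concave product targets, when the inputs are *jittered*. This means that each input is moved to a random point of the interval of length $1/N$ that contains it. The integer $N$ can be arbitrarily large, but it stays fixed as the run grows. The CUD inputs may be designed with full knowledge of the target, the integrand, and the starting point. We make no claim about inputs without jitter.

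The reason for the bound is that two runs sharing all leading digits eventually disagree about an acceptance. The disagreement separates them and makes the next one more likely. They end up at a distance that stays bounded below however large $N$ is. The difference between their averages is variance that no CUD choice of leading digits can remove.

*Background* fixes the notation. *Jittered CUD Inputs* reduces the problem to a pair of chains with random inputs, and *Two Chains with Common Inputs* studies that pair. *The Variance Floor* has the main theorem, and *Gaussian Target* shows that it is sharp. *Illustration* evaluates the constants, and *Conclusions* lists what remains open. We first review earlier work.

The use of CUD inputs goes back to Chentsov (2). Consistency was extended to triangular arrays in ref. 3 and to some continuous samplers in ref. 4. Chen (5) obtained rates faster than Monte Carlo for smooth contracting updates, and ref. 6 has discrepancy bounds for uniformly ergodic chains. A recent survey (7) reports that the best rates are for rejection-free samplers. Array methods (8) match inputs to the current states of many chains and lie outside our setting. We know of no published bound on the gain that CUD inputs can give RWM.

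Our scaling is that of Roberts, Gelman, and Gilks (9). The closest earlier work is by Papp and Sherlock (10). For a Gaussian target they derived a differential equation for the overlap of two RWM chains with common random numbers, and found one stable and one unstable equilibrium. Our constant $\eta^*$ is one minus their stable equilibrium. Neal (11) had described how such chains keep their distance until one accepts and the other rejects. What we add is that the Gaussian equilibrium bounds the error for every target and integrand in our class and for all jittered CUD inputs. We also solve the resulting tuning problem.

Several tools are borrowed. Residual variances govern Latin hypercube sampling (12), and computing them from two copies is standard in sensitivity analysis (13). *Lemma 7* uses semigroup interpolation (14). The inputs in *Theorem 3* are antithetic, as in refs. 15 and 16.

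## Background

**The Sampler.** Let $p_1=e^{-H}$ be a probability density on $\mathbb R$. We assume the following throughout.

*Condition 1:* The function $H$ is infinitely differentiable, each of its derivatives of order two or more is bounded, and $0<\kappa_-\le H''\le\kappa_+$.

We choose units so that $\int H'^2p_1=\int H''p_1=1$. The target on $\mathbb R^D$ is $p=e^{-U}$, where $U(x)=\sum_kH(x_k)$.

One step uses $d=D+1$ inputs. With $\Phi$ the standard normal distribution function and $\sigma=\ell/\sqrt D$, put $z=(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_D))$ and

$$\Theta(x,z)=U(x+\sigma z)-U(x),\qquad A(x,z)=\min(1,e^{-\Theta(x,z)}).$$

The chain moves from $x$ to $x+\sigma z$ if $u_d\le A(x,z)$, and otherwise stays. Its states are $X_0,X_1,\dots$, and $P$ is its kernel under independent uniform inputs.

Let $f$ be a measurable function of the first coordinate, of at most polynomial growth and not almost everywhere constant. We estimate its mean $\mu$ by $\hat\mu_n=S_n/n$, where $S_n=\sum_{i=1}^nf(X_i)$. In proofs we take $\mu=0$. An unmarked norm $\|\cdot\|$ is that of $L^2(p)$ or $L^2(p_1)$.

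**Optimal Scaling.** The limiting acceptance rate and speed (9) are

$$a=a(\ell)=2\Phi(-\ell/2),\qquad h=h(\ell)=\ell^2a(\ell).$$

The largest speed is $h_{\max}\approx1.3257$, at $\ell\approx2.38$. Let $\mathcal Lg=g''-H'g'$. This operator has spectral gap at least $\kappa_-$ in $L^2(p_1)$ (14). Hence

$$K=K(f)=4\,\langle f-\mu,\,(-\mathcal L)^{-1}(f-\mu)\rangle$$

is finite, positive, and continuous in $f\in L^2(p_1)$. If $f=-\mathcal L\chi$, then $K=4\|\chi'\|^2$.

Theorem 1 of ref. 17 applies to any potential with Hessian between $\kappa_-I$ and $\kappa_+I$. It says that the spectral gap of $P$ is at least a universal constant times $\kappa_-\sigma^2e^{-2\kappa_+D\sigma^2}$. So the ordinary asymptotic variance $V_1(g)$ of any centered $g\in L^2(p)$ satisfies

$$V_1(g)\le C(H,\ell)\,D\,\|g\|^2.\qquad[1]$$

## Jittered CUD Inputs

In this section $D$, $\sigma$, and $N$ are fixed, and constants may depend on them. The inputs $u_1,\dots,u_{nd}\in[0,1)$ may be random and may change with $n$.

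*Definition 1 (Weakly CUD, ref. 3):* The inputs are weakly CUD if, for every $s$, the star discrepancy of their overlapping $s$-tuples tends to zero in probability as $n\to\infty$.

This includes all CUD sequences and their Cranley–Patterson rotations (3).

*Definition 2 (Jitter):* To jitter at resolution $N\ge2$ is to replace each $u_j$ by $(\lfloor Nu_j\rfloor+\xi_j)/N$. The $\xi_j$ are independent $U[0,1]$ variables, independent of the inputs.

The inputs of one step select one of $N^d$ cubical *cells*. A *word* is a string of cells, and $P_w$ is the kernel of the jittered chain along the word $w$. For weakly CUD inputs and any word $w$ of length $L$,

$$\frac1n\,\#\{j\le n-L:\ \text{steps }j+1,\dots,j+L\text{ spell }w\}\to N^{-dL}\quad\text{in probability}.\qquad[2]$$

Indeed, by the law of large numbers, nearly all long strings of digits contain $w$ at nearly the right frequency in each of the $d$ alignments. Averaging over the long overlapping tuples of the input gives Eq. **2**.

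Put $\rho=(1+U-\min U)^{1/2}$ and $W=e^{\theta\rho}$, for any $\theta>0$.

**Lemma 1.** *There are $\lambda<1$, $C<\infty$, and numbers $\lambda_w\in(0,2]$ with average $\bar\lambda<1$, indexed by the words of length two, such that*

$$PW\le\lambda W+C,\qquad P_wW\le\lambda_wW+C.$$

*For one such word $w^*$, the kernel $P_{w^*}(x,dy)$ dominates a density that is bounded away from zero on compact sets of $(x,y)$.*

*Proof:* In $w^*$, let the proposal inputs all lie in the top interval at the first step and in the bottom interval at the second. Let both acceptance inputs lie in the bottom interval. The sum $z^{(1)}+z^{(2)}$ of the two increments then has a positive density on $\mathbb R^D$. Each move is accepted with the positive, continuous probability $\min(1,NA)$. This proves the last claim.

By *Condition 1*, $|\nabla\rho|$ is bounded, it is bounded away from zero at infinity, and $\nabla^2\rho\to0$ at infinity. Let $|x|\to\infty$ along a sequence with $\nabla\rho(x)\to e\ne0$. In the limit, $z$ is accepted when $\langle e,z\rangle<0$ and rejected when $\langle e,z\rangle>0$. Dominated convergence gives

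$$\frac{P_wW(x)}{W(x)}\to E\exp\Big(\theta\sigma\sum_i\min(0,\langle e,z^{(i)}\rangle)\Big)\le1.$$

The inequality is strict for $w^*$, because $z^{(2)}$ is distributed as $-z^{(1)}$. It is also strict for $P$. We may therefore take $\lambda<1$, $\lambda_{w^*}<1$, and every other $\lambda_w$ greater than one by as little as we please. □

The *twin chain* $(X_i,Y_i)$ consists of two runs that share independent uniform cells and have independent jitters. Each run alone has kernel $P$. A tilde marks quantities belonging to the second run.

*Lemma 1* supplies geometric drift and minorization for $P$, and for the twin chain with drift function $W(x)+W(y)$. Both chains therefore converge geometrically in the weighted norms. Both also obey the central limit theorem, from any start, for functions whose squares are dominated by the drift function (ref. 18, theorems 15.0.1 and 17.0.1).

Let $f$ be, for now, any centered function on $\mathbb R^D$ of polynomial growth. Then $F-PF=f$ has a solution with $F^2\le CW$, and

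$$S_n=\sum_{i=1}^nM_i+PF(X_0)-PF(X_n),\qquad M_i=F(X_i)-PF(X_{i-1}).\qquad[3]$$

The variables $M_i-\tilde M_i$ are martingale differences.

*Definition 3 (Residual variance):* For the twin chain, put

$$V_N(f)=\lim_{n\to\infty}\frac{E(S_n-\tilde S_n)^2}{2n}=\tfrac12E(M_1-\tilde M_1)^2,$$

where the last expectation is taken in stationarity.

The limit is the same for every initial law that integrates $W(x)+W(y)$. Thus $nV_N$ is asymptotically the mean conditional variance of $S_n$, given the cells and the start. It follows that $V_N^{1/2}$ is a seminorm and that $V_N\le V_1$.

**Lemma 2.** *Let $w$ be a uniformly random word of length $k$. For every $R$,*

$$\beta_k(R)=E\sup_{W(x),W(y)\le R}\|P_w(x,\cdot)-P_w(y,\cdot)\|_{\rm TV}\to0\quad\text{as }k\to\infty.$$

*Proof:* Cut an infinite random word into pairs $w_1,w_2,\dots$. Put $R_0=R$ and $R_{j+1}=\lambda_{w_{j+1}}R_j+C$. Given the word, $R_j$ bounds $EW(X_{2j})$ for every start under consideration. Since $\sup_jER_j<\infty$, Fatou's lemma gives $\liminf R_j<\infty$ almost surely. By the conditional Borel–Cantelli lemma, there is almost surely an $R'$ such that $R_j\le R'$ and $w_{j+1}=w^*$ for infinitely many $j$.

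Suppose that the distance between the two laws exceeds $\varepsilon$ at such a time. The positive and negative parts of their difference then each give mass at least $\varepsilon/2$ to the compact set $\{W\le2R'/\varepsilon\}$. So the word $w^*$ lowers the distance by a positive amount depending only on $R'$ and $\varepsilon$. The distance never increases, and hence the supremum tends to zero almost surely. □

**Theorem 1.** *For any fixed start and any weakly CUD inputs $u$, jittered at a fixed resolution $N$,*

$$\liminf_{n\to\infty}\,n\,E\operatorname{Var}(\hat\mu_n\mid u)\ge V_N(f).$$

*The same bound therefore holds for the variance and for the mean squared error.*

*Proof:* By passing to subsequences and using Fatou's lemma, we may suppose that the cells are deterministic and that the frequencies in Eq. **2** converge.

*Step 1: tightness.* For words of even length $m$, *Lemma 1* gives $P_wW\le\Lambda_wW+C_m$. Here $\Lambda_w\le e^m$, and the average of $\Lambda_w$ is $\bar\lambda^{m/2}=e^{-4cm}$ for some $c>0$. Call $w$ bad if $\Lambda_w>e^{-2cm}$. At most a fraction $e^{-2cm}$ of the words are bad.

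Choose $T_m$ with $C_m\le(e^{-cm}-e^{-2cm})e^{T_m}$, and put $t_j=\max(T_m,\log EW(X_j))$. Always $t_{j+m}\le t_j+2m$. If the word after step $j$ is not bad, then $t_{j+m}\le\max(T_m,t_j-cm)$. Summing over $j$ shows that the fraction of $j$ with $t_j>T_m+cm$ is asymptotically at most $(1+2/c)e^{-2cm}$. Because $m$ is arbitrary, Markov's inequality gives

$$\varepsilon(R)=\limsup_n\frac1n\sum_{j\le n}\Pr(W(X_j)>R)\to0\quad\text{as }R\to\infty.$$

*Step 2: blocks.* Condition on $X_j$ for all $j$ in one residue class modulo $L$. The sums over the intervening blocks become independent. Each complete block contributes its conditional variance given its two endpoints. Let $\psi_T(s)=\min(T,s^2)$, and for a word $w$ of length $L$ define

$$v(w)=\inf_{W(x)\le R}\ \inf_g\ E\big[\psi_T\big(L^{-1/2}S_L+g(X_L)\big)\,\big|\,X_0=x,\ w\big].$$

A block that spells $w$ and starts in $\{W\le R\}$ contributes at least $Lv(w)$ on average over its endpoint. Averaging over the residue classes and using Eq. **2**,

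$$\liminf_n\frac{\operatorname{Var}(S_n)}n\ge Ev(w)-T\varepsilon(R),\qquad[4]$$

where $w$ is uniformly random.

*Step 3: removing the endpoints.* Take $R\ge W(0)$. Let $\zeta$ be $L^{-1/2}S_L$ with its first and last $k$ terms left out, and let $w'$ be the last $k$ cells of $w$. We make four changes in the definition of $v(w)$, in order. Their costs, averaged over $w$, are uniform in $x$ and $g$.

1. Dropping the first $k$ terms costs $O(L^{-1/2})$ for fixed $k$, $R$, and $T$.
2. Replacing $x$ by $0$ costs at most $T\beta_k(R)$.
3. Dropping the last $k$ terms costs $O(L^{-1/2})$.
4. Replacing $X_L$ by an independent draw from $P_{w'}(0,\cdot)$ costs at most $T(\beta_k(R')+C/R')$ for any $R'\ge R$, because $X_{L-k}$ is independent of $w'$.

After the last change, $g$ may be taken constant. Therefore

$$Ev(w)\ge E\inf_bE[\psi_T(\zeta+b)\mid w]-o(1)$$

as $L\to\infty$ and then $k\to\infty$.

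Given $w$, let $\tilde\zeta$ be an independent copy of $\zeta$. Clip $\zeta+b$ and $\tilde\zeta+b$ to $[-\sqrt T,\sqrt T]$. Each is altered with probability at most $E[\psi_T(\zeta+b)\mid w]/T$, so

$$E[\psi_{\sqrt T}(\zeta-\tilde\zeta)\mid w]\le2(1+T^{-1/2})\,E[\psi_T(\zeta+b)\mid w].$$

By the central limit theorem for the twin chain, $\zeta-\tilde\zeta$ tends in law to a centered normal variable of variance $2V_N$. Now let $L$, $k$, $R$, and $T$ tend to infinity, in that order, in Eq. **4**. □

## Two Chains with Common Inputs

Let $Q$ be the kernel of two runs that use exactly the same independent uniform inputs. Call a law $\Pi$ *invariant* if it is stationary for $Q$ and both of its marginals are $p$.

For one step from $(x,y)$, write $\delta=x-y$, and let $\delta_+$ be the difference after the step. A *split*, denoted $\mathcal S$, is the event that exactly one run accepts. If the runs share $z$, then $\delta_+=\delta\pm\sigma z$ on $\mathcal S$ and $\delta_+=\delta$ otherwise. Any stationary pair that shares $z$ therefore satisfies

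$$E[g(\delta);\mathcal S]=E[g(\delta_+);\mathcal S]\qquad[5]$$

for bounded $g$. By monotone convergence the same holds for all $g\ge0$.

**Lemma 3.** *Let $D\ge2$ and $N\ge2$. There is an invariant $\Pi$ with $\Pi(x=y)=0$ such that, for every Lipschitz $F$,*

$$V_N(F-PF)\ge\tfrac12E_\Pi(M_1-\tilde M_1)^2,$$

*where the step is made by $Q$.*

*Proof:* Let $N'$ be a multiple of $N$. Under the kernel $Q_{N'}$, the two runs share $z$, and their acceptance inputs are independent points of one uniformly chosen interval $[i/N',(i+1)/N')$. Start this pair at $X_0=Y_0\sim p$.

The pair shares more information than the twin chain does, and further conditioning lowers the mean conditional variance. So Eq. **3** gives

$$V_N\ge\limsup_n\frac1{2n}\sum_{i\le n}E(M_i-\tilde M_i)^2.$$

The kernel $Q_{N'}$ is Feller, the marginals are always $p$, and $E[(M_1-\tilde M_1)^2\mid x,y]$ is bounded and continuous. A weak limit of the time-averaged laws is thus a stationary law $\Pi_{N'}$ that satisfies the claimed inequality for $Q_{N'}$.

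Given $z$, the kernels $Q_{N'}$ and $Q$ differ by at most $1/N'$ in total variation. Hence any weak limit $\Pi$ of the $\Pi_{N'}$ as $N'\to\infty$ is invariant and satisfies the inequality.

It remains to exclude the diagonal. Under $\Pi_{N'}$, the right side of Eq. **5** is at most $C\int g$, with $C$ independent of $N'$. A split has positive probability under $Q_{N'}$ when $x=y$. Taking $g=1_{\{0\}}$ therefore shows that $\Pi_{N'}(x=y)=0$.

Next,

$$\Theta(x,z)-\Theta(y,z)=\sigma\sum_k\kappa_k\delta_kz_k,$$

where each $\kappa_k$ is an average of values of $H''$. Let $|x|<R$ and $|\delta|<1$. Consider those $z$ for which every $z_k$ has the sign of $\delta_k$ and $R'\le|z_k|\le R'+1$. If $R'$ is large, both values of $\Theta$ are positive and bounded, and they differ by at least $\sigma\kappa_-|\delta|$. Hence

$$\Pr(\mathcal S\mid x,y)\ge E|A(x,z)-A(y,z)|\ge c_R|\delta|.$$

Now take $g(\delta)=|\delta|^{-1}1_{0<|\delta|<r}$ in Eq. **5**, with $r<1$. This gives $\Pi_{N'}(|x|<R,\ |\delta|<r)\le C_Rr^{D-1}$. The set is open, so the bound passes to $\Pi$. Let $r\to0$ and then $R\to\infty$. □

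From now on $D\to\infty$ with $\ell$ fixed. Constants do not depend on $D$, and all error terms are uniform in $\Pi$. Taylor's theorem and the law of large numbers give, for $x\sim p$,

$$\Theta(x,z)=\sigma\langle\nabla U(x),z\rangle+\ell^2/2+o_P(1),\qquad|\nabla U(x)|^2/D=1+o_P(1).\qquad[6]$$

**Lemma 4.** *There are $C,t_0>0$ such that every invariant $\Pi$ with $\Pi(x=y)=0$ satisfies*

$$\Pi(|\delta|\le t\sqrt D)\le Ct^2+o(1)\qquad\text{for }t\le t_0.$$

*Proof:* Put $r=|\delta|$, $r_+=|\delta_+|$, and $\Delta=\Theta(x,z)-\Theta(y,z)$. Given $(x,y)$,

$$\Delta=\sigma\langle\nabla U(x)-\nabla U(y),z\rangle+\sum_kO(\sigma^2|\delta_k|z_k^2).$$

The first term is normal, with standard deviation between $\kappa_-\sigma r$ and $\kappa_+\sigma r$. The remainders are independent. Their sum has mean $O(\sigma r)$ and standard deviation $O(\sigma^2r)$. So, uniformly in $x\ne y$, and for each fixed $b>0$,

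$$E\Delta^2\le C\sigma^2r^2,\qquad\Pr(|\Delta|\le b\sigma r)\le Cb+o(1).\qquad[7]$$

Given $z$, a split has probability $|A(x,z)-A(y,z)|\le|\Delta|$. Both sides of Eq. **5** are therefore finite for $g(\delta)=1/|\delta|$. It follows that the mean increase of $1/r$ in one step equals its mean decrease.

*The increase.* Let $\gamma=\langle\delta,z\rangle/r$, and let $z_\perp$ be the part of $z$ orthogonal to $\delta$. On a split,

$$r_+^2\ge r^2+\sigma^2|z|^2-2\sigma r|\gamma|,\qquad r_+\ge\sigma|z_\perp|.\qquad[8]$$

The second inequality gives $r\le r_++\sigma|z|\le2r_+|z|/|z_\perp|$. If $r_+<r$, the first gives $\sigma|z|^2<2r|\gamma|$, and then

$$\frac1{r_+}-\frac1r\le\frac{2\sigma|\gamma|}{rr_+}\le\frac{4\gamma^2}{r_+|z|^2}\le\frac{8\gamma^2}{r|z_\perp|^2}.$$

Multiply by $|\Delta|$ and apply the Cauchy–Schwarz inequality. Since $\gamma$ is independent of $z_\perp$ and $E|z_\perp|^{-4}=O(D^{-2})$, the mean increase is at most $C\sigma/D$.

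*The decrease.* By Eq. **6**, there are sets $\mathcal T_D$ with $p(\mathcal T_D)\to1$ on which $\Pr(1\le\Theta(x,z)\le2\mid x)\ge c$. Let $x\in\mathcal T_D$ and $0<r\le t_0\sqrt D$. If $b$ and $t_0$ are small and $D$ is large, Eq. **7** shows that the three events

$$1\le\Theta(x,z)\le2,\qquad|\Delta|\ge b\sigma r,\qquad\sigma^2|z|^2-2\sigma r|\gamma|\ge\ell^2/2$$

occur together with probability at least $c/2$. When they do, a split has probability at least $e^{-3}\min(1,|\Delta|)\ge c'\sigma r$. By Eq. **8**, that split makes $r_+^2\ge r^2+\ell^2/2$. The mean decrease from $(x,y)$ is thus at least $c''\sigma/(1+r^2)$.

Comparing the two bounds gives

$$E_\Pi[(1+r^2)^{-1};\ x\in\mathcal T_D,\ r\le t_0\sqrt D]\le C/D,$$

and the lemma follows. □

*Definition 4 (Separation and split function):* The separation of $x$ and $y$ is

$$\eta(x,y)=|\nabla U(x)-\nabla U(y)|^2/(2D).$$

Let $\alpha(s)=\min(1,e^{-\ell s-\ell^2/2})$. For $0\le\eta\le2$, let $G$ and $\tilde G$ be standard normal with correlation $1-\eta$. The split function is

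$$\Psi(\eta)=1-a^{-1}E\min(\alpha(G),\alpha(\tilde G)).$$

For $\eta>2$ put $\Psi(\eta)=\Psi(2)$.

Since $E\alpha(G)=a$, we have $\Psi(0)=0$ and $0\le\Psi<1$. The fixed point in the next lemma is the one in proposition 4 of ref. 10.

**Lemma 5.** *The function $\Psi$ is nondecreasing and has one positive fixed point $\eta^*=\eta^*(\ell)<1$. It satisfies $\Psi(\eta)>\eta$ on $(0,\eta^*)$ and $\Psi(\eta)<\eta$ above $\eta^*$. Moreover,*

$$\frac{\eta^*(\ell)}{h(\ell)}>\frac1{4\pi}\quad\text{for all }\ell>0,\qquad\lim_{\ell\to0}\frac{\eta^*(\ell)}{h(\ell)}=\frac1{4\pi}.$$

*Proof:* We have $a(1-\Psi(\eta))=\int\Pr(G\le t,\tilde G\le t)\,|\alpha'(t)|\,dt$. The derivative of a bivariate normal distribution function with respect to the correlation is its density (19). Hence

$$a\Psi'(\eta)=\frac1{2\pi\sqrt{\eta(2-\eta)}}\int e^{-t^2/(2-\eta)}|\alpha'(t)|\,dt.$$

This is positive on $(0,2)$, strictly decreasing on $(0,1]$, and unbounded near zero. Together with $\Psi<1$, that proves the claims about the fixed point. Substituting $\eta=2s^2$ and evaluating the Gaussian integral gives

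$$\Psi(\eta)=\frac\ell a\sqrt{\frac2\pi}\int_0^{\sqrt{\eta/2}}e^{-\ell^2s^2/2}\,\Phi\Big(\frac{\ell(2s^2-1)}{2\sqrt{1-s^2}}\Big)\,ds.\qquad[9]$$

The argument of $\Phi$ is at least $-\ell/2$, so

$$\Psi(\eta)\ge(\ell/2)(\eta/\pi)^{1/2}e^{-\ell^2\eta/4}.$$

Put $\eta_0=h/(4\pi)$. From $a\le e^{-\ell^2/8}$ we get $h\le8/e<\pi$, so $\eta_0<1/4$. Therefore

$$\Psi(\eta_0)\ge\eta_0\,a^{-1/2}e^{-\ell^2\eta_0/4}\ge\eta_0\,e^{\ell^2(1-4\eta_0)/16}>\eta_0,$$

and $\eta^*>\eta_0$.

As $\ell\to0$, Eq. **9** first gives $\eta^*=O(\ell^2)$. It then gives $\eta^*=\Psi(\eta^*)\sim(\ell/2)(\eta^*/\pi)^{1/2}$, so that $\eta^*\sim\ell^2/(4\pi)\sim h/(4\pi)$. □

The next lemma is a two-chain version of the generator calculation in ref. 9. Let $B$ and $\tilde B$ be the acceptance indicators under $Q$.

**Lemma 6.** *Let $(x,y)$ have any law with both marginals $p$. Uniformly in $k$, with errors tending to zero in every $L^q$ with $q<\infty$,*

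$$\begin{aligned}D\,E[\sigma z_kB\mid x]&=-\tfrac h2H'(x_k)+o(1),\\D\,E[\sigma^2z_k^2B\mid x]&=h+o(1),\\D\,E[\sigma^2z_k^2B\tilde B\mid x,y]&=h\,(1-\Psi(\eta))+o(1).\end{aligned}$$

*Consequently, if $\phi(x_k,y_k)$ has polynomially bounded derivatives up to order three, then*

$$D(Q-I)\phi=\tfrac h2(\mathcal L_1+\mathcal L_2)\phi+h(1-\Psi(\eta))\,\partial_1\partial_2\phi+o(1).\qquad[10]$$

*Proof:* Given $(x,y)$, the vector $(\sigma\langle\nabla U(x),z\rangle,\ \sigma\langle\nabla U(y),z\rangle,\ z_k)$ is normal. Its covariance differs by $o_P(1)$ from that of $(\ell G,\ell\tilde G,Z)$, where $G$ and $\tilde G$ have correlation $1-\min(\eta,2)$ and $Z$ is an independent standard normal. With Eq. **6**, this proves the second and third formulas in probability.

For the first, Gaussian integration by parts gives

$$E[z_kA\mid x]=-\sigma E[H'(x_k+\sigma z_k)\,e^{-\Theta}1_{\Theta>0}\mid x],$$

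and $E[e^{-\Theta}1_{\Theta>0}\mid x]\to a/2$ in probability.

All three errors are bounded by $C(1+|x_k|)$, which gives convergence in $L^q$. Eq. **10** follows by Taylor expansion, with a remainder of order $D\sigma^3$. □

For a Gaussian target the separation obeys a closed equation. In general it does not, but it obeys an inequality that leads to the same threshold.

**Lemma 7.** *For each $D$ choose any invariant law. No weak limit of the laws of $\eta$ gives mass to $(0,\eta^*)$.*

*Proof:* Let $g_t=e^{t\mathcal L}H'$. That is, $g_t(s)=EH'(\xi_t)$, where $\xi$ is the diffusion with generator $\mathcal L$ started at $s$. Its noise is additive, so by *Condition 1* the derivatives of its flow are bounded for $t\le T$. Thus each spatial derivative of $g_t$ is bounded for $t\le T$, and its first two time derivatives grow at most polynomially. Also

$$\|g_0\|=1,\qquad\|g_t\|\le e^{-\kappa_-t},\qquad\frac{d}{dt}\|g_t\|^2=-2\|g_t'\|^2.$$

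Apply Eq. **10** to $\phi_t=\tfrac12(g_t(x_k)-g_t(y_k))^2$. Uniformly for $t\le T$,

$$\begin{aligned}\frac{2D}h(Q-I)\phi_t&=\partial_t\phi_t+g_t'(x_k)^2+g_t'(y_k)^2-2(1-\Psi(\eta))g_t'(x_k)g_t'(y_k)+o(1)\\&\ge\partial_t\phi_t+\Psi(\eta)\big(g_t'(x_k)^2+g_t'(y_k)^2\big)+o(1).\end{aligned}$$

Run the stationary pair for $m=\lfloor2TD/h\rfloor$ steps. Put $t_i=(m-i)h/(2D)$, $\eta_i=\eta(X_i,Y_i)$, and

$$Z_i=\frac1D\sum_k\phi_{t_i}(X_{ik},Y_{ik}).$$

Then $Z_0\ge0$ and $Z_m=\eta_m$. In the mean increment of $Z_i$, the change in $t_i$ cancels the term $\partial_t\phi_t$. The averages over $k$ of $g_t'(X_{ik})^2$ and of $g_t'(Y_{ik})^2$ converge to $\|g_t'\|^2$, because both marginals are $p$. So, with an error measured in $L^1$,

$$E[Z_{i+1}-Z_i\mid X_i,Y_i]\ge\omega_i\Psi(\eta_i)+o(1/D),\qquad\omega_i=\frac hD\|g_{t_{i+1}}'\|^2.$$

The weights satisfy $\sum_{i<m}\omega_i\to2\int_0^T\|g_t'\|^2dt=1-\|g_T\|^2\le1$.

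The part of $Z_{i+1}-Z_i$ of first order in $\sigma$ is

$$\frac\sigma D\Big(B\sum_kz_k\,\partial_1\phi+\tilde B\sum_kz_k\,\partial_2\phi\Big).$$

It is $O(1/D)$ in $L^2$, and so is the rest of the increment. The martingale part of $Z_m-Z_0$ therefore has variance $O(1/D)$. We conclude that

$$\eta_m\ge\sum_{i<m}\omega_i\Psi(\eta_i)+o(1)\quad\text{in }L^1.$$

Since the weights sum to at most $1+o(1)$, this implies

$$\min(\eta_m,\eta^*)\ge\sum_{i<m}\omega_i\min(\Psi(\eta_i),\eta^*)+o(1).$$

Take expectations and use stationarity. Let $D\to\infty$ along the chosen subsequence, and then let $T\to\infty$. Under the limit law,

$$E\min(\eta,\eta^*)\ge E\min(\Psi(\eta),\eta^*).$$

By *Lemma 5* the reverse inequality holds pointwise, and it is strict on $(0,\eta^*)$. □

## The Variance Floor

**Theorem 2.** *Let $H$ satisfy Condition 1, let $f$ be a function of one coordinate as in Background, and fix $\ell>0$. For each $D$, choose any start, any integer $N(D)\ge2$, and any weakly CUD inputs, jittered at resolution $N(D)$. Then*

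$$\liminf_{D\to\infty}\ \liminf_{n\to\infty}\ \frac nD\,E(\hat\mu_n-\mu)^2\ \ge\ \frac{K\,\eta^*(\ell)}{h(\ell)}\ >\ \frac K{4\pi}.\qquad[11]$$

*The same bound holds for the variance. With independent uniform inputs, the iterated limit is $K/h(\ell)$.*

In this limit, the gain over Monte Carlo with the same step size is therefore at most $1/\eta^*(\ell)$. The gain over optimally tuned Monte Carlo is less than $4\pi/h_{\max}$. Neither bound involves $H$, $f$, or $N$.

*Proof:* By *Theorem 1* and *Lemma 5*, it is enough to prove that

$$\liminf_D\frac{V_{N(D)}(f)}D\ge\frac{K\eta^*}h,\qquad\lim_D\frac{V_1(f)}D=\frac Kh.\qquad[12]$$

Let $\chi$ be smooth, with every derivative bounded. Put $F(x)=(2D/h)\chi(x_1)$ and $f_D=F-PF$. By Eq. **10**, $\|f_D+\mathcal L\chi\|\to0$. Also

$$M_1=(2D/h)\,\sigma z_1B\,\chi'(x_1)+O(1)\quad\text{in }L^2.$$

*Lemma 6* now gives $V_1(f_D)/D\to4\|\chi'\|^2/h$. For any invariant $\Pi$, it also gives

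$$\frac{E_\Pi(M_1-\tilde M_1)^2}{2D}=\frac2hE_\Pi\big[\chi'(x_1)^2+\chi'(y_1)^2-2(1-\Psi(\eta))\chi'(x_1)\chi'(y_1)\big]+o(1).\qquad[13]$$

The bracket is at least $\Psi(\eta)(\chi'(x_1)^2+\chi'(y_1)^2)$.

Take $\Pi$ from *Lemma 3*. Because $\eta\ge\kappa_-^2|\delta|^2/(2D)$, *Lemma 4* shows that no limit law of $\eta$ has an atom at zero. By *Lemma 7*, every limit law is then supported on $[\eta^*,2]$, where $\Psi\ge\eta^*$. Hence

$$\liminf_DV_{N(D)}(f_D)/D\ge4\eta^*\|\chi'\|^2/h.$$

By Eq. **1**, the seminorms $(V_N/D)^{1/2}$ and $(V_1/D)^{1/2}$ are at most $C\|\cdot\|$, uniformly in $N$ and $D$. So Eq. **12** holds for $f=-\mathcal L\chi$, and it passes to $L^2$ limits of such functions.

Finally, the functions $\mathcal L\chi$ with $\chi$ compactly supported are dense among the centered functions in $L^2(p_1)$. To see this, let $g$ be orthogonal to all of them. Then $(p_1g')'=0$ in the sense of distributions, so $g'=ce^H$. This is compatible with $g\in L^2(p_1)$ only if $c=0$. □

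## Gaussian Target

The constants in *Theorem 2* cannot be improved.

**Theorem 3.** *Let $p$ be standard normal and $f(x)=x_1$, so that $K=4$. For every $\ell>0$ there are resolutions $N(D)$ and weakly CUD inputs for which, after jittering,*

$$\lim_{D\to\infty}\ \lim_{n\to\infty}\ \frac nD\,E\hat\mu_n^2=\frac{4\,\eta^*(\ell)}{h(\ell)}.$$

*The right side tends to $1/\pi$ as $\ell\to0$.*

*Proof:* We first attain $V_N$ for fixed $D$ and $N$. Write $n=2m+k$ with $k=\log^2n+O(1)$. Use independent uniform inputs for the first $m+k$ steps. For the last $m$ steps, repeat the inputs of the first $m$, with each proposal input $u$ replaced by $1-u$. Each of the two parts consists of independent uniforms, so the inputs are weakly CUD.

After jittering, $Y_i=-X_{m+k+i}$ is driven by the cells of the first $m$ steps with fresh jitter. Thus $S_n=S_m-\tilde S_m+O(k)$ in $L^2$. Given the first $m$ steps, the law of $Y_0$ is within $Ce^{-ck}W(X_m)$ of $p$ in the $W$-weighted norm. Given also $Y_0=y$, the second moment of $S_m-\tilde S_m$ is at most $Cn^4(S_m^2+W(y))$. Replacing $Y_0$ by an independent draw from $p$ therefore changes $E(S_m-\tilde S_m)^2$ by $o(1)$. What remains is the twin chain, so $nE\hat\mu_n^2\to V_N(f)$.

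We next choose $N(D)$. Take $\chi(s)=s$ in the preceding proof. For fixed $D$, let $N\to\infty$ along a subsequence on which the stationary law of the twin chain converges. The inputs of the two runs differ by at most $1/N$ in each coordinate, and the update is almost surely continuous. Hence the limit $\Pi$ is invariant. Each $M_1$ has a fixed law with a finite second moment, so

$$V_N(f_D)\to\tfrac12E_\Pi(M_1-\tilde M_1)^2.$$

Choose $N(D)$ to make the difference at most one. Eqs. **1** and **13** give

$$V_{N(D)}(f)/D=(4/h)\,E_\Pi\Psi(\eta)+o(1).$$

For this target, $\eta$ is the average over $k$ of $\phi=\tfrac12(x_k-y_k)^2$. Stationarity and Eq. **10** yield $E_\Pi[\Psi(\eta)-\eta]\to0$. The variables $\eta$ are uniformly integrable, so $E[\Psi(\eta)-\eta]=0$ under every limit law.

By *Lemma 7* such a law has no mass in $(0,\eta^*)$. By *Lemma 5* it then has none above $\eta^*$ either. So $\limsup_DE_\Pi\Psi(\eta)\le\eta^*$. *Theorem 2* supplies the matching lower bound, and *Lemma 5* gives the limit as $\ell\to0$. □

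## Illustration

Table 1 comes from solving $\Psi(\eta)=\eta$ numerically with Eq. **9**. No simulation is involved. By *Theorem 2* the gains are upper bounds for all targets and integrands considered here. By *Theorem 3* those with $\ell>0$ are attained for a Gaussian mean.

**Table 1. Largest limiting gains from jittered CUD inputs**

| $\ell$ | Acceptance rate | $\eta^*$ | Gain over Monte Carlo with the same $\ell$ | Gain over optimally tuned Monte Carlo |
|---|---|---|---|---|
| 2.38 | 0.234 | 0.462 | 2.17 | 2.17 |
| 1.5 | 0.45 | 0.183 | 5.5 | 4.2 |
| 1.0 | 0.62 | 0.080 | 12.4 | 5.8 |
| 0.5 | 0.80 | 0.020 | 50 | 7.6 |
| $\to0$ | $\to1$ | $\to0$ | $\to\infty$ | $\to9.48$ |

The last two columns differ widely when the steps are short. A comparison at equal step size can show a very large gain, because Monte Carlo is badly tuned there. The table also shows that 0.234 is no longer the best acceptance rate for a Gaussian mean once the inputs are well chosen.

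Jitter alone does not create the floor. Consider the Gibbs sampler by inversion on the same product target. Its residual variance per sweep is the mean conditional variance of $f$ given the interval containing one input. That tends to zero as $N\to\infty$, in every dimension.

## Conclusions

For high-dimensional RWM on smooth, strongly log-concave product targets, jittered CUD inputs leave the Monte Carlo rate unchanged and improve the best constant by a factor below $4\pi/h_{\max}\approx9.48$. A Gaussian mean is a most favorable case. The proof traces the floor to disagreements at the acceptance threshold, the feature that ref. 1 suspected.

Three restrictions remain. The resolution $N$ is fixed while $n\to\infty$, so the rotated congruential inputs of ref. 1 fall within our setting only after their trailing digits are randomized. The step parameter $\ell$ is fixed while $D\to\infty$. Strong log-concavity is used for the spectral gap and for the estimates near the diagonal, and we do not know whether the same constants hold for multimodal factors.

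1. Owen, A. B. & Tribble, S. D. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 8844–8849.
2. Chentsov, N. N. (1967) *USSR Comput. Math. Math. Phys.* **7,** 218–233.
3. Tribble, S. D. & Owen, A. B. (2008) *Electron. J. Stat.* **2,** 634–660.
4. Chen, S., Dick, J. & Owen, A. B. (2011) *Ann. Stat.* **39,** 673–701.
5. Chen, S. (2011) Ph.D. thesis (Stanford Univ., Stanford, CA).
6. Dick, J., Rudolf, D. & Zhu, H. (2016) *Ann. Appl. Probab.* **26,** 3178–3205.
7. Owen, A. B. (2026) *Randomized Quasi-Monte Carlo Integration*, arXiv:2608.17143.
8. Du, J., Dick, J., Pan, Z. & Zhu, H. (2026) *Fixed-Horizon Error Rates for Array-RQMC Metropolis-Hastings*, arXiv:2610.36431.
9. Roberts, G. O., Gelman, A. & Gilks, W. R. (1997) *Ann. Appl. Probab.* **7,** 110–120.
10. Papp, T. P. & Sherlock, C. (2022) *Scalable Couplings for the Random Walk Metropolis Algorithm*, arXiv:2211.12585.
11. Neal, R. M. (2017) *Circularly-Coupled Markov Chain Sampling*, arXiv:1711.04399.
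12. Stein, M. (1987) *Technometrics* **29,** 143–151.
13. Sobol', I. M. (1993) *Math. Model. Comput. Exp.* **1,** 407–414.
14. Bakry, D., Gentil, I. & Ledoux, M. (2014) *Analysis and Geometry of Markov Diffusion Operators* (Springer, Cham).
15. Frigessi, A., Gåsemyr, J. & Rue, H. (2000) *Ann. Stat.* **28,** 1128–1149.
16. Chen, S., Matsumoto, M., Nishimura, T. & Owen, A. B. (2012) in *Monte Carlo and Quasi-Monte Carlo Methods 2010* (Springer, Berlin), pp. 313–327.
17. Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2022) *Explicit Convergence Bounds for Metropolis Markov Chains: Isoperimetry, Spectral Gaps and Profiles*, arXiv:2211.08959.
18. Meyn, S. & Tweedie, R. L. (2009) *Markov Chains and Stochastic Stability* (Cambridge Univ. Press, Cambridge, U.K.), 2nd Ed.
19. Plackett, R. L. (1954) *Biometrika* **41,** 351–360.
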